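# Bias compression and bias expansion for individual teacher effects in longitudinal mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Mixed models for repeated test scores are used to rate individual teachers, in the belief that many scores per student remove the bias caused by non-random class assignment. We determine when this belief is justified. For any covariance matrix, any common class size and fixed or random teacher effects, we give an exact formula for the largest selection bias one teacher can receive over all assignments of students with bounded abilities. With one score per grade, this bias is finite if and only if the spectral radius of a small nonnegative matrix is below one. Adding scores can then have two opposite effects. It can send every teacher's bias to zero, whatever the sorting, or it can make the worst-case bias grow as a power of the number of students. We locate the boundary between the two. For the layered value-added model with random intercepts and slopes, adding subjects protects every teacher when there are at most five grades, and need not do so with six. With random teacher effects, stopping the fitting algorithm early restores the protection for heterogeneity of any fixed dimension.

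**Keywords and phrases:** value-added models, mixed models, selection bias, crossed random effects, maximum principle, walk-summability.

## 1. Introduction

Value-added estimates are used to judge particular teachers. A method that is nearly unbiased on average may still be unfair to one of them, so the relevant guarantee is a bound for each teacher. The main threat is that students are sorted into classes on characteristics the analyst does not see (11).

Lockwood and McCaffrey (8) explained why mixed models may resist this threat. If unobserved abilities enter the scores through a loading matrix $A$ and the scores have covariance $R$, the bias of generalized least squares involves the matrix $R^{-1}A$. They proved that its entries vanish as informative scores accumulate, and called this *bias compression*. To pass from $R^{-1}A$ to the bias itself, they needed the absolute row sums of $(Z'R^{-1}Z)^{-1}Z'$ to be bounded, where $Z$ is the design matrix. They left this condition unresolved for teacher effects and turned to simulation. Their results supported Sanders's claim that the layered model (13), fitted to five subjects in five grades, purges student heterogeneity. They also conjectured that compression extends to random teacher effects. The failures they identified were treatments that never change and populations that split into disconnected strata (10).

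Later work addresses neighboring questions. Avarucci and Zaffaroni (3) prove bias removal by feasible generalized least squares for unit-specific slopes. Armstrong, Weidner and Zeleneev (2) control the worst-case bias of a regression coefficient under weak factors. For scalar additive student effects, Jochmans and Weidner (6) relate the precision of teacher effects to connectivity, and Cheng, Ho and Schorfheide (4) derive optimal shrinkage. Karl and Zimmerman (7) give a diagnostic for bias in a fitted mixed model. We know of no result that controls the bias of each teacher, over all class assignments, when heterogeneity has more than one dimension.

This article computes that worst-case bias exactly. The formula reveals a third way for compression to fail. With multidimensional heterogeneity, the estimator can extrapolate along chains of classes and amplify differences among distant students. A teacher whose own students are all average can then receive a bias far larger than any student's ability. This can happen in connected designs, and more informative tests can cause it. The formula also shows when it cannot happen, which proves the conjecture on random teacher effects on one side of an explicit threshold and refutes its uniform version on the other.

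Several tools are borrowed. The product form of a Green function on a tree is classical (1). Our upper bound uses an algebraic form of the exactness of means in Gaussian belief propagation (15). For large classes our threshold becomes the walk-summability condition of Malioutov, Johnson and Willsky (9), whose relation to graph covers was studied by Ruozzi and Tatikonda (12). Their work concerns convergence of message passing. The extremal problem for bias, its solution and the consequences below are the contributions of this article.

Section 2 defines the model and treats the standard case. Section 3 states the general results, and Section 4 applies them to growth models. Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Teacher Effects in the Standard Case

### *2.1. Model Specification*

A *design* places each of $n$ students in one class in each of $G\ge2$ grades. We identify a class $j$ with its teacher and write $j(i,g)$ for the class of student $i$ in grade $g$. Unless stated otherwise, every class has $m\ge2$ students. Each student has $S$ scores per grade, and

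$$Y_i=\Pi\theta_i+A\delta_i+\epsilon_i,\qquad \theta_i=(\theta_{j(i,1)},\ldots,\theta_{j(i,G)}).\tag{1}$$

Here $\theta_j\in\mathbb R^S$ holds the effects of teacher $j$, and $\delta_i\in\mathbb R^d$ holds the abilities of student $i$. The known invertible matrix $\Pi$ describes persistence. It is the identity if effects last one year, and it adds up all past effects in the layered model. The errors have mean zero given the design. The dependence of the design on the abilities is unrestricted.

### *2.2. The Mixed Model Estimator and Its Selection Bias*

Given a positive definite matrix $R$, the mixed model estimator minimizes

$$\sum_i(Y_i-\Pi\theta_i)'R^{-1}(Y_i-\Pi\theta_i)+\sum_j\theta_j'\Gamma_{g(j)}^{-1}\theta_j ,\tag{2}$$

where $g(j)$ is the grade of class $j$ and $\Gamma_g$ is the covariance of the teacher effects in grade $g$. Fixed teacher effects correspond to $\Gamma_g^{-1}=0$. Multiplying (1) by $\Pi^{-1}$, and transforming $A$ and $R$ accordingly, lets us take $\Pi=I$.

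The estimator is linear in the scores. It is therefore the sum of a term in the true teacher effects, a term in the errors and a term in the abilities. We call the last term the *selection bias* $b$. Put

$$\Omega=R^{-1},\qquad K=\Omega+\operatorname{diag}\big((m\Gamma_1)^{-1},\ldots,(m\Gamma_G)^{-1}\big).$$

Write $b_i=(b_{j(i,g)})_g$, and let a subscript $g$ select the block for grade $g$. Then $b$ is the unique solution of

$$\sum_{i\in j}\big[Kb_i-\Omega A\delta_i\big]_{g(j)}=0\quad\text{for every class } j.\tag{3}$$

Let $|\cdot|$ be the Euclidean norm. For a contrast $\ell\in\mathbb R^S$, the *worst-case bias* in grade $g$ is

$$B_g(\ell)=\sup|\ell'b_j|,$$

where the supremum is over all $n$, all designs, all classes $j$ of grade $g$ and all abilities with $|\delta_i|\le1$. When $S=1$ we write $B_g$ for $B_g(1)$.

The bias is linear in $\delta$, so for statements about expectations the bound $|\delta_i|\le 1$ is needed only for $E(\delta_i\mid\text{design})$. Adding fixed grade means to (2) amounts to centering the $\delta_i$. This at most doubles the worst-case bias. It does not reduce it, since we can adjoin a copy of the design with abilities $-\delta_i$.

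### *2.3. A Maximum Principle*

Let $S=1$. The *comparison matrix* $\langle K\rangle$ has diagonal entries $K_{gg}$ and off-diagonal entries $-|K_{gh}|$. The next bound is the usual one for diagonally dominant systems (14).

**Proposition 1.** *Suppose $v$ and $\langle K\rangle v$ have positive entries. In every design whose classes have at most $m$ students, and for all $|\delta_i|\le 1$,*

$$|b_j|\le v_{g(j)}\max_h\frac{|(\Omega A)_h|}{(\langle K\rangle v)_h}.$$

To see this, take a class, of grade $g$, that maximizes $t=|b_j|/v_{g(j)}$. A class smaller than $m$ only has a larger diagonal coefficient in (3). So its equation gives $tK_{gg}v_g\le|(\Omega A)_g|+t\sum_{h\ne g}|K_{gh}|v_h$, as required.

In the standard model $A=\nu\mathbf 1$, $R=\nu^2\mathbf{11}'+\sigma^2I$ and $\Gamma_g=\tau^2$. Taking $v=\mathbf 1$ gives

$$B_g=\nu\,\frac{m\tau^2}{m\tau^2+\sigma^2+G\nu^2},\tag{4}$$

with the supremum attained at $\delta_i\equiv1$. With random teacher effects, every teacher's bias vanishes as $G$ grows. With fixed teacher effects, the worst case is that of a raw class mean. In neither case is bias amplified.

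## 3. Extensions to General Heterogeneity

### *3.1. An Exact Formula*

Let $C$ be the positive definite solution of

$$C^{-1}=K+\Big(1-\frac1m\Big)\Delta^{-1},\qquad \Delta=\operatorname{diag}(C_{11},\ldots,C_{GG}).\tag{5}$$

Lemma 1 shows that it exists, is unique and can be found by iterating (5). Define

$$W=(m-1)(\Delta^{-1}C-I),\qquad F=\Delta^{-1}C\,\Omega A .$$

The diagonal blocks of $W$ are zero. Neither $W$ nor $F$ depends on $n$ or on the design.

**Theorem 1.** *For all $R$, $A$, $\Gamma_g$, $m$ and $\ell$,*

$$B_g(\ell)=m\sum_{k\ge0}\ \sum_{g_1,\ldots,g_k}\big|\ell'C_{gg}W_{gg_1}W_{g_1g_2}\cdots W_{g_{k-1}g_k}F_{g_k}\big|,\tag{6}$$

*where the term for $k=0$ is $|\ell'C_{gg}F_g|$ and both sides may be infinite. Moreover, if each grade is divided into classes independently and uniformly at random, then $\sup_{|\delta_i|\le1}|\ell'b_j|$, for the grade-$g$ class of a given student, tends in probability to $B_g(\ell)$ as $n\to\infty$.*

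Each term measures the influence of students reached from the teacher by a chain of classes in grades $g_1,\ldots,g_k$. The last assertion says that thorough mixing of students does not lower the worst case over abilities.

### *3.2. A Threshold*

From now on there is one score per grade. Section 3.3 reduces the case of many subjects to this one. Write $\operatorname{abs}(W)$ for the matrix of absolute values and $\phi_g=|F_g|$. The quantity that matters is

$$\rho=\rho(K)=\text{the spectral radius of }\operatorname{abs}(W).$$

We call a symmetric matrix *irreducible* if no permutation makes it block diagonal. For $R$, this means that the scores do not split into two uncorrelated groups.

**Theorem 2.** *(a) If $\rho<1$, then $B_g=mC_{gg}\big[(I-\operatorname{abs}(W))^{-1}\phi\big]_g<\infty$.*

*(b) If $\rho\ge1$, $R$ is irreducible and $A\neq0$, then $B_g=\infty$ for every $g$.*

*(c) Suppose in addition that $\rho>1$ and $m\ge3$. There is a $q\in(1,2)$ at which the matrix with zero diagonal and off-diagonal entries*

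$$(m-1)\,\big|C_{gh}/\sqrt{C_{gg}C_{hh}}\big|^q$$

*has spectral radius one. For some $c>0$, every $g$ and every large multiple $n$ of $m$, there is a design with $n$ students and abilities $|\delta_i|\le 1$ in which a teacher of grade $g$ has bias at least $c\,n^{1-1/q}$.*

*(d) Let $m\to\infty$ with $K$ and $\Omega A$ fixed. If $\langle K\rangle$ is positive definite, then $B_g\to[\langle K\rangle^{-1}u]_g$, where $u_h=|(\Omega A)_h|$. If $\langle K\rangle$ has a negative eigenvalue, then $\rho>1$ for all large $m$.*

Part (d) shows that Proposition 1 is sharp for large classes. Positive definiteness of $\langle K\rangle$ is walk-summability (9). Taking $A=R$ in (a) and (b) settles the row-sum condition of (8) for teacher effects with a given irreducible $R$: the row sums are bounded over all designs if and only if $\rho(\Omega)<1$.

The growth in $n$ is never faster than $\sqrt n$. Suppose $R\succeq AA'$. Equation (3) and the Cauchy–Schwarz inequality give $\sum_ib_i'\Omega b_i\le\sum_i\delta_i'A'\Omega A\delta_i\le n$. Since $b_i'\Omega b_i\ge b_{j(i,g)}^2/R_{gg}$,

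$$|b_j|\le\sqrt{R_{gg}\,n/m},\qquad g=g(j).\tag{7}$$

### *3.3. The Effect of Adding Scores*

Let $\Gamma_g=\tau^2$, with $\tau=\infty$ denoting fixed teacher effects. We first let $G$ grow. This describes longer series, or more subjects taught by separate teachers.

Suppose $R=AA'+\sigma^2I$ is irreducible, $d$ is fixed, the rows of $A$ are uniformly bounded, and $A'A\succeq cGI$ for some $c>0$. The theorem of (8) then applies, and $R^{-1}A\to0$. Put $H=A(A'A)^{-1}A'$, and suppose that the spectral radius of $\operatorname{abs}(H)$ converges to $\chi$. We have $1\le\chi\le\sqrt d$, because $H$ has an eigenvalue one and Frobenius norm $\sqrt d$.

**Theorem 3.** *As $G\to\infty$,*

$$\rho\to\frac{(m-1)\chi}{m-1+\sigma^2/\tau^2}.$$

*If $(m-1)(\chi-1)<\sigma^2/\tau^2$, then $\max_gB_g=O(1/G)$. If $(m-1)(\chi-1)>\sigma^2/\tau^2$, then $B_g=\infty$ for every $g$ and all large $G$.*

Thus $R^{-1}A\to0$ is compatible with both outcomes. With one factor, $\chi=1$, and random teacher effects always give compression.

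Next fix $G$ and let the same teachers teach $S$ subjects. Suppose the abilities on which students are sorted are shared by all subjects, with $G\times d$ loadings $A$ of rank $d$. Suppose also that the scores have covariance $\mathbf{11}'\otimes A\Sigma A'+I\otimes\Psi$, with $\Sigma$ and $\Psi$ positive definite, and that $\Gamma_g=\tau^2I$. Substitution in (3) shows that the bias is the same in every subject. It equals the bias in the one-score problem with loadings $A$ and covariance

$$R_S=S\,A\Sigma A'+\Psi .$$

By the Woodbury formula, $R_S^{-1}A=O(1/S)$ and $R_S^{-1}=\Omega_\infty+O(1/S)$, where

$$\Omega_\infty=\Psi^{-1}-\Psi^{-1}A(A'\Psi^{-1}A)^{-1}A'\Psi^{-1}.$$

**Theorem 4.** *Suppose $R_S$ is irreducible for all large $S$.*

*(a) Let $\tau<\infty$ and $K_\infty=\Omega_\infty+(m\tau^2)^{-1}I$. If $\rho(K_\infty)<1$, then $\max_gB_g=O(1/S)$. If $\rho(K_\infty)>1$, then $B_g=\infty$ for every $g$ and all large $S$.*

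*(b) Let $\tau=\infty$, $m\ge3$ and $d\ge2$, and suppose $\Omega_\infty$ is irreducible. Then for all large $S$ we have $\rho>1$, and so $B_g=\infty$ for every $g$.*

Part (b) concerns the estimator studied in (8). Outside reducible cases, a second dimension of heterogeneity always leads to unbounded worst-case bias once there are enough subjects.

### *3.4. Restoring Compression*

With random teacher effects, large biases are rare even above the threshold. Equation (3) gives $(m\tau^2)^{-1}\sum_i|b_i|^2\le\sum_ib_i'\Omega A\delta_i$. The root mean square bias over teachers is therefore at most $m\tau^2\|\Omega A\|/\sqrt G$, which is $O(1/G)$ or $O(1/S)$ in the two settings above. This suggests that a nearby estimator might protect everyone.

We now allow class sizes $m_j\le m$ and missing scores. Let $\Omega_i$ be the precision matrix of the observed scores of student $i$, padded with zeros, and use it in (2) to define the estimator $\hat\theta$. Take $\tau<\infty$ and $\omega\ge\max_i\|\Omega_i\|$. Starting from zero, iterate

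$$\theta_j^{(k+1)}=\frac{1}{m_j\omega+\tau^{-2}}\sum_{i\in j}\Big[\Omega_i\big(Y_i-\theta_i^{(k)}\big)+\omega\theta_i^{(k)}\Big]_{g(j)} .\tag{8}$$

This is a damped relative of backfitting (5). Put

$$\beta=\max_{i,g}\frac{|(\Omega_iA)_g|}{\omega},\qquad r=\frac{m\omega}{m\omega+\tau^{-2}},\qquad \|x\|_*^2=\sum_j(m_j\omega+\tau^{-2})x_j^2 .$$

Let $\xi\ge2$ bound the absolute row sums of every $I-\Omega_i/\omega$.

**Theorem 5.** *In every design, and for all $|\delta_i|\le 1$, the selection bias of $\theta^{(k)}$ is at most $\beta\xi^k$ for each teacher. For all data, $\|\theta^{(k)}-\hat\theta\|_*\le r^k\|\hat\theta\|_*$.*

With complete records in the settings of Section 3.3, $\xi$ is bounded, $r$ is bounded away from one, and $\beta$ is $O(1/G)$ or $O(1/S)$. Fix $0<\varepsilon<1$ and stop at $k=\lfloor\varepsilon\log(1/\beta)/\log\xi\rfloor$. Every teacher's bias is then at most $\beta^{1-\varepsilon}$, while the relative distance from the mixed model estimate tends to zero. This holds on both sides of the threshold.

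## 4. Examples

All four examples use random intercepts and slopes, so $d=2$.

### *4.1. Example 1: Long Series*

Let row $g$ of $A$ be $(1,g/G)$. After rescaling time to $[-1,1]$, $GH_{gh}$ converges uniformly to the kernel $1+3xy$. So $\chi$ is the largest eigenvalue of the kernel $|1+3xy|$ under the uniform distribution. Testing it on the constant function gives

$$\chi\ge E|1+3xy|=1+\tfrac16\log3,$$

and we know that $\chi\le\sqrt2$. With classes of 25, Theorem 3 gives compression for every teacher when $\tau^2/\sigma^2\le0.10$. It gives unbounded worst-case bias when $\tau^2/\sigma^2\ge0.23$.

### *4.2. Example 2: The Layered Model*

Take the growth model of (8, Section 4.3). Each student has an intercept and a slope shared across subjects, further independent ones for each subject, and white noise of variance $\sigma^2$. Sorting is on the shared intercept and slope. Teacher effects persist completely and are random, with $\Gamma_g=\tau^2I$.

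**Proposition 2.** *If $G\le5$, then for every $m$ and $\tau<\infty$ the selection bias is $O(1/S)$, uniformly over all teachers, all designs with classes of at most $m$ students and all $|\delta_i|\le 1$. If $G\ge6$, there are $m$ and $\tau<\infty$ for which $B_g=\infty$ for all large $S$.*

*Proof.* Number the grades $0,\ldots,G-1$. Column $g$ of $\Pi$ is the indicator of the grades from $g$ onward. After the transformation by $\Pi^{-1}$ we have $\sigma^2\Omega_\infty=\Pi'(I-H)\Pi$, where $H$ projects onto linear trajectories. Direct summation gives

$$\sigma^2(\Omega_\infty)_{gh}=\frac{g(G-h)}{G}\Big(1-\frac{3h(G-g)}{G^2-1}\Big),\qquad g\le h .$$

The rows sum to zero, because $\Pi\mathbf 1$ is linear in the grade. For $1\le g<h\le G-1$, the smallest value of $h(G-g)$ is $2(G-1)$. So the off-diagonal entries are all nonpositive exactly when $6(G-1)\ge G^2-1$, that is, when $G\le5$. In that case $\langle K\rangle\mathbf 1=(m\tau^2)^{-1}\mathbf 1+O(1/S)$, and Proposition 1 applies.

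If $G\ge6$, then $\mathbf 1'\langle\Omega_\infty\rangle\mathbf 1<0$. Fix $m\tau^2$ so large that $\langle K_\infty\rangle$ has a negative eigenvalue, and then take $m$ large. Theorem 2(d) gives $\rho(K_\infty)>1$. The transformed $R_S$ is irreducible for large $S$: the gains are positively correlated, and the covariances of the initial score with the first two gains differ by $\sigma^2$. Now apply Theorem 4(a). □

So in this model Sanders's claim holds for each teacher, as the number of subjects grows, under arbitrary sorting on the shared abilities. The five grades used in Tennessee are the most for which it holds at all class sizes and teacher variances.

### *4.3. Example 3: The Simulation of Lockwood and McCaffrey*

This example is numerical and is not used in any proof. Take the parameter values of (8, Section 4.3), with $G=5$, $m=25$, fixed teacher effects and no persistence. With one subject, $\langle K\rangle$ is positive definite, so the worst-case bias is finite. With four subjects, iterating (5) gives $\rho\approx1.07$, so it is infinite.

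Thus the change that reduced bias in those simulations also crosses the threshold. There is no conflict. The sorting simulated there is not the worst case, and the exponent in Theorem 2(c) is only about $0.02$ at these values.

### *4.4. Example 4: Rapid Expansion*

Other designs amplify bias much faster. Let $G=3$, let the columns of $A$ be an orthonormal basis of the linear trajectories, and let $R=AA'+\lambda^{-1}I$. Thus $\lambda$ is the signal-to-noise ratio. Teacher effects are fixed, and $m$ is a multiple of 6.

**Proposition 3.** *For each $L\ge2$ there is a connected design with fewer than $m4^L$ students, with abilities $|\delta_i|\le1$, in which a teacher whose students all have $\delta_i=0$ has bias*

$$\frac{2^{L+2}-8}{\sqrt{21}\,L}+O\Big(\frac{L^22^L}{\lambda}\Big).$$

*The implied constant is absolute.*

With $N=4^L$ as the bound on the number of classes per grade, the bias is at least of order $\sqrt N/\log N$ once $\lambda$ exceeds a constant times $(\log N)^3$. By (7), this is within a logarithm of the largest possible. The raw class mean for this teacher has no selection bias at all.

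## 5. Discussion

Whether more scores protect an individual teacher depends on the signs and sizes of the partial correlations among the scores. In the standard model these are all positive, so the bias obeys a maximum principle. Growth heterogeneity produces negative ones. The estimator then extrapolates, and Theorem 1 adds up the resulting weights. An analyst can compute $\rho$ from the fitted covariance parameters alone. If $\rho<1$, Theorem 2(a) bounds every teacher's selection bias per unit of ability. If not, and teacher effects are random, Theorem 5 offers a nearby estimator with such a bound.

The results have limits. They concern the contribution of student abilities, and not shrinkage or sampling error. In a stratified design, random teacher effects remove differences in ability between strata only by also shrinking true differences between their teachers. The bounds hold for any $R$, including an estimated one, but the error term need not have mean zero when $R$ is estimated or when students are sorted on past errors.

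The exact formula requires equal class sizes and complete records. Proposition 1 relaxes the first requirement and Theorem 5 relaxes both. Finally, the lower bounds use sorting chosen against one teacher. They rule out uniform guarantees and do not describe a typical school. For a fixed $R$ above the threshold, we have not determined the fastest growth in $n$, which lies between $n^{1-1/q}$ and $n^{1/2}$.

## 6. Appendix A

Throughout, $a=1-1/m$ and $E=\Delta^{-1/2}C\Delta^{-1/2}-I$. The diagonal blocks of $E$ vanish, and (5) reads

$$\Delta^{1/2}K\Delta^{1/2}=(I+E)^{-1}-aI .\tag{9}$$

### *Proof of Theorem 1*

*Upper bound.* Fix a design. Regard $b$ and $s_i=\Omega A\delta_i$ as functions on the students, with matrices acting student by student. Let $P_g$ average a function over a student's class in grade $g$. Then $O_g=(mP_g-I)/(m-1)$ averages it over the other $m-1$ members. Let $P$ and $O$ apply $P_g$ and $O_g$ to block $g$. Equation (3) says that $Pb=b$ and $P(Kb-s)=0$.

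Suppose $y$ solves $y=\Delta^{-1}Cs+WOy$. Put $\mu=(mP-I)y$ and $b=m\Delta Py$. Since $WOy=(\Delta^{-1}C-I)\mu$, we have $b=\Delta(\mu+y)=C(s+\mu)$. By (5),

$$Kb=s+\mu-(m-1)Py=s+Py-y .\tag{10}$$

Hence $b$ solves (3). If $s=0$, then $b=0$ and $Py=0$, and (10) gives $y=0$. So $I-WO$ is invertible.

For a class $j$ of grade $g$, consider the rational function

$$f(z)=m\,\ell'C_{gg}\big[P(I-zWO)^{-1}F\delta\big]_j .$$

It is regular at $z=1$, where it equals $\ell'b_j$. Its $k$th Taylor coefficient is

$$m\sum_{g_1,\ldots,g_k}\ell'C_{gg}W_{gg_1}\cdots W_{g_{k-1}g_k}F_{g_k}\,(P_gO_{g_1}\cdots O_{g_k}\delta)_j .$$

The last factor is an average of abilities, so its norm is at most one. If the right side of (6) is finite, the Taylor series converges absolutely on the closed unit disc. Letting $z\uparrow1$ bounds $|\ell'b_j|$ by that right side.

*Lower bound.* For a function $x$ on classes, put $(Mx)_j=\sum_{i\in j}[Kx_i]_{g(j)}$. The matrix $M$ is symmetric, and $x'Mx=\sum_ix_i'Kx_i\ge m\lambda_{\min}(K)|x|^2$. Fix a class $o$ of grade $g$. Let $e$ equal $\ell$ at $o$ and zero elsewhere, and let $x=M^{-1}e$. By (3), $\ell'b_o=\sum_ix_i'\Omega A\delta_i$. Hence

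$$\sup_{|\delta_i|\le1}|\ell'b_o|=\sum_i|A'\Omega x_i|.\tag{11}$$

We compute $x$ on an infinite tree design. The root $o$ *owns* $m$ students. A student owned by a class $j$ belongs, in each other grade, to a new class, called a *child* of $j$. Each child owns $m-1$ new students. Define $x^*_o=C_{gg}\ell$. For a student $i$ owned by a class $j$ of grade $h$, define

$$x_i^*=C_{\cdot h}C_{hh}^{-1}x_j^*,$$

where $C_{\cdot h}$ is block column $h$ of $C$. This agrees with $x^*_j$ in block $h$ and gives the values at the student's other classes. By (5),

$$[Kx_i^*]_h=\tfrac1mC_{hh}^{-1}x_j^*,\qquad [Kx_i^*]_{h'}=-aC_{h'h'}^{-1}x^*_{j(i,h')}\quad(h'\ne h).\tag{12}$$

Since $(m-1)/m=a$, these terms cancel at every class except the root. So $Mx^*=e$.

There are $m(m-1)^k$ students owned by classes whose line of descent has grades $g,g_1,\ldots,g_k$. Each has

$$(x_i^*)'\Omega A=(m-1)^{-k}\,\ell'C_{gg}W_{gg_1}\cdots W_{g_{k-1}g_k}F_{g_k}.$$

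Thus $\sum_i|A'\Omega x_i^*|$ is the right side of (6).

Next we show that $x^*$ decays in mean square. By (9), $-I\prec E\prec I/(m-1)$. So $(I+E)(I/(m-1)-E)\succ0$, and taking diagonal blocks gives

$$r_0:=(m-1)\max_h\|(E^2)_{hh}\|<1 .\tag{13}$$

Put $w_j=C_{hh}^{-1/2}x_j^*$ for a class $j$ of grade $h$. A child of $j$ in grade $h'$ has value $E_{h'h}w_j$. The sum of $|w_j|^2$ over generation $L$ is therefore $O(r_0^L)$.

Apply Lemma 2 to the first $L$ generations and let $L\to\infty$. In the resulting finite designs, $x_i\to x_i^*$ for every fixed student of the tree. By (11), $B_g(\ell)$ is at least every partial sum of (6).

In a random design, reveal classes successively outward from $o$. For fixed $L$, boundedly many students are revealed, so the probability of meeting one twice is $O(1/n)$. Lemma 2 thus applies with probability tending to one, which proves the last assertion. □

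**Lemma 1.** *Let $\Phi(X)=(K+a\operatorname{diag}(X_{11},\ldots,X_{GG})^{-1})^{-1}$ for $X\succ0$. Then $\Phi$ has a unique fixed point $C$, which is continuous in $K$ and satisfies*

$$\frac{I}{m\lambda_{\max}(K)}\preceq C\preceq\frac{I}{m\lambda_{\min}(K)} .$$

*If $\Phi(X)\preceq X$, then $C\preceq X$.*

*Proof.* The map $\Phi$ is monotone. It raises the lower matrix in the display and lowers the upper one. Its iterates from the upper matrix therefore decrease to a fixed point between the two.

Suppose $C$ is a fixed point and $\Phi(X)\preceq X$. Let $t$ be the least number with $C\preceq tX$. If $t>1$, then $C\preceq\Phi(tX)\prec t\Phi(X)\preceq tX$, contradicting minimality. This proves the last assertion and uniqueness. Continuity follows from uniqueness and the bounds. □

**Lemma 2.** *Let $\mathcal F$ be a finite set of tree classes that contains the root and the parents of its other members. Let $\partial\mathcal F$ consist of the children of its members that lie outside it. Let $\tilde x$ equal $x^*$ on $\mathcal F$ and zero elsewhere. Suppose a finite design contains the classes of $\mathcal F$, and their students have the same pattern of distinct classes as in the tree. Then*

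$$|x-\tilde x|^2\le c_0\sum_{j\in\partial\mathcal F}|x_j^*|^2,$$

*where $c_0$ depends only on $K$ and $m$. Such a design exists for every multiple $n$ of $m$ with $n\ge m^2|\mathcal F|$.*

*Proof.* The classes of $\mathcal F$ contain $N\le m|\mathcal F|$ students, who occupy at most $N$ classes in each grade. Add $n-N$ students. In each grade, use them to fill the incomplete classes, and group the remainder into classes of size $m$. This gives the design.

In any such design, $\tilde x_i=0$ for all but the $N$ tree students. For a tree student, $x_i^*-\tilde x_i$ involves only values on $\partial\mathcal F$. At $j\in\mathcal F$,

$$(M\tilde x-e)_j=-\sum_{i\in j}[K(x_i^*-\tilde x_i)]_{g(j)} .$$

A class $j\in\partial\mathcal F$ of grade $h$ has one tree student $i$, and (12) gives

$$(M\tilde x-e)_j=-aC_{hh}^{-1}x_j^*-[K(x_i^*-\tilde x_i)]_h .$$

Elsewhere $M\tilde x-e$ vanishes. Each boundary value enters a bounded number of these expressions. The lower bound on $M$ finishes the proof. □

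### *Proof of Theorem 2*

With one score per grade, (6) becomes $B_g=mC_{gg}\sum_k[\operatorname{abs}(W)^k\phi]_g$. This proves (a).

If $R$ is irreducible, so are $K$, $C^{-1}$ and $C$. If $A\ne0$, then $\phi\ne0$. The Perron–Frobenius theorem now gives (b).

For (c), note that $\operatorname{abs}(W)$ is similar to $(m-1)\operatorname{abs}(E)$. The spectral radius of $\big((m-1)|E_{gh}|^q\big)$ is continuous in $q$. It exceeds one at $q=1$ and, by (13), is below one at $q=2$. So the required $q$ exists. Let $v$ be a corresponding positive eigenvector, and let $\eta<1$ be the smallest nonzero $|E_{gh}|$.

Give each tree class the weight $p_j=|w_j|/|w_o|$, which is the product of the $|E_{hh'}|$ along its line of descent. For $0<\varepsilon\le1$, let $\mathcal F_\varepsilon$ be the finite set of classes with $p_j\ge\varepsilon$. The eigenvector equation shows that $\sum p_j^qv_{g(j)}$ is unchanged when a class other than the root is replaced by all its children. Therefore

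$$\sum_{j\in\partial\mathcal F_\varepsilon}p_j^q\,v_{g(j)}=\frac{m}{m-1}\,v_g .$$

The positive weights on the boundary lie in $[\eta\varepsilon,\varepsilon)$. So their number is of exact order $\varepsilon^{-q}$, and the sum of their squares is $O(\varepsilon^{2-q})$. Every class of $\mathcal F_\varepsilon$ has at least two children of positive weight, so $|\mathcal F_\varepsilon|=O(\varepsilon^{-q})$. Given a large $n$, Lemma 2 supplies a design with $\varepsilon$ of order $n^{-1/q}$ and $|x-\tilde x|=O(\varepsilon^{1-q/2})$.

Choose a grade $h$ with $F_h\ne0$ and a constant $t\ge\eta^{-G-1}$. Consider each class of positive weight in $\partial\mathcal F_{t\varepsilon}$. By irreducibility, it or one of its descendants has grade $h$ and weight at least $\eta^Gt\varepsilon$. Select one student owned by that class. The selected students are distinct, and their number is of order $(t\varepsilon)^{-q}$. Each has $\tilde x_i=x_i^*$ and $|A'\Omega x_i^*|\ge c_1t\varepsilon$. By (11) and the Cauchy–Schwarz inequality, the bias can be made at least

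$$c_2(t\varepsilon)^{1-q}-c_3(t\varepsilon)^{-q/2}\varepsilon^{1-q/2}=(t\varepsilon)^{1-q}\big(c_2-c_3t^{-(1-q/2)}\big),$$

where the positive constants do not depend on $t$ or $\varepsilon$. Since $q<2$, a large fixed $t$ makes the last factor positive. This proves (c).

For (d), Lemma 1 shows that $\Delta$ has exact order $1/m$. Expanding (5) gives

$$C=\Delta/a-\Delta K\Delta/a^2+O(m^{-3}).$$

The diagonal entries yield $mC_{gg}\to1/K_{gg}$. The others then yield $W_{gh}\to-K_{gh}/K_{hh}$ and $F\to\Omega A$. Thus $I-\operatorname{abs}(W)\to\langle K\rangle\operatorname{diag}(K)^{-1}$. This limit is similar to a symmetric matrix congruent to $\langle K\rangle$, and both claims follow. □

### *Proof of Theorem 3*

Rescale so that $\sigma=1$, and put $\lambda_0=m+\tau^{-2}$. Then

$$K=(\lambda_0/m)I-\tilde H,\qquad \tilde H=A(I+A'A)^{-1}A',$$

where $0\preceq\tilde H\preceq I$ and the entries of $\tilde H$ are $O(1/G)$. Lemma 1 gives $C\succeq I/\lambda_0$.

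For an upper bound, take $X=(\lambda I-\tilde H)^{-1}$ with $\lambda=\lambda_0-c'/G$. Since $X\preceq I/\lambda+\tilde H/(\lambda(\lambda-1))$, we have $X_{gg}=1/\lambda+O(1/G)$. For large $G$, the implied constant does not depend on $c'$. It follows that

$$\Phi(X)^{-1}-X^{-1}\succeq\Big(\frac{c'}{mG}-O(1/G)\Big)I\succeq0$$

for a large fixed $c'$. By Lemma 1, $C_{gg}=1/\lambda_0+O(1/G)$ uniformly in $g$.

Consequently $C^{-1}=V-\tilde H$, where $V$ is diagonal with entries $\lambda_0+O(1/G)$. The Woodbury formula gives

$$C=V^{-1}+V^{-1}A\big(I+A'A-A'V^{-1}A\big)^{-1}A'V^{-1}.$$

The matrix in parentheses is $(1-1/\lambda_0)A'A+O(1)$. Hence, uniformly in $g\ne h$,

$$W_{gh}=\frac{m-1}{\lambda_0-1}H_{gh}+O(G^{-2}).$$

The diagonal entries of $H$ are $O(1/G)$, so the stated limit of $\rho$ follows. If the limit exceeds one, apply Theorem 2(b).

Suppose the limit is below one. Since $\operatorname{abs}(W)$ is similar to a symmetric matrix through $\Delta^{1/2}$, the matrix $(I-\operatorname{abs}(W))^{-1}$ has bounded spectral norm. The rows of $\Omega A=A(I+A'A)^{-1}$ are $O(1/G)$, and $\Delta^{-1}C$ has bounded absolute row sums. So $\phi_g=O(1/G)$ and $|\phi|=O(G^{-1/2})$. The rows of $W$ have Euclidean norm $O(G^{-1/2})$. Every entry of

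$$(I-\operatorname{abs}(W))^{-1}\phi=\phi+\operatorname{abs}(W)(I-\operatorname{abs}(W))^{-1}\phi$$

is therefore $O(1/G)$, and Theorem 2(a) applies. □

### *Proof of Theorem 4*

In (a), $K\to K_\infty\succ0$, so $C$ and $\rho$ converge by Lemma 1. Also $\phi=O(1/S)$. Both claims follow from Theorem 2.

For (b), suppose that $\rho\le1$ along a sequence $S\to\infty$. Then $\|E\|\le1/(m-1)\le1/2$, and the diagonal of (9) gives $1/m\le C_{gg}K_{gg}\le2$. The diagonal entries of $\Omega_\infty$ are positive, because that matrix is positive semidefinite and irreducible. So along a subsequence $E$ converges and $\Delta$ has a positive definite limit. The limits satisfy

$$\Delta^{1/2}\Omega_\infty\Delta^{1/2}=(I+E)^{-1}-aI,\qquad \|(m-1)\operatorname{abs}(E)\|\le1 .$$

In particular the limiting $E$ is irreducible.

The null space of $\Omega_\infty$ has dimension $d\ge2$. Hence $(m-1)E$ has eigenvalue one with multiplicity at least two, and some corresponding unit eigenvector $z$ has a zero coordinate. But

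$$\operatorname{abs}(z)'(m-1)\operatorname{abs}(E)\operatorname{abs}(z)\ge z'(m-1)Ez=1 .$$

So $\operatorname{abs}(z)$ is a Perron vector of an irreducible matrix and must be strictly positive. This is a contradiction. □

### *Proof of Theorem 5*

Let $b^{(k)}$ be the iterates (8) for the data $Y_i=A\delta_i$. Then $\max_j|b_j^{(k+1)}|\le\beta+\xi\max_j|b_j^{(k)}|$. Summing the geometric series gives the first claim, since $\xi\ge2$.

The normal equations show that $\hat\theta$ is a fixed point of (8). The iteration matrix is $J^{-1}U$, where $J=\operatorname{diag}(m_j\omega+\tau^{-2})$ and $U$ is the symmetric matrix with $x'Ux=\sum_ix_i'(\omega I-\Omega_i)x_i$. We have $0\preceq U\preceq rJ$, so the iteration contracts by the factor $r$ in $\|\cdot\|_*$. □

### *Proof of Proposition 3*

Form layers $k=1,\ldots,L$, each with three groups of $m4^{k-1}$ students. There are $n=m(4^L-1)$ students in all. Group $h$ of layer $k$ is at *level* $k-1$ in grade $h$ and at level $k$ in the other two grades.

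In each grade, divide the students at each level into classes of identical composition. The proportions are $1:1:4$ at levels $1,\ldots,L-1$ and $1:1$ at level $L$. Level $0$ is a single class. If $\delta$ is constant on groups, the solution of (3) depends only on grade and level. Write $b_{[k]}\in\mathbb R^3$ for its values at level $k$, and give such functions the norm $\|b\|^2=\sum_i|b_i|^2$.

Put $H=AA'$. Up to a positive factor, the criterion (2) at $Y_i=A\delta_i$ is

$$\sum_i|b_i-A\delta_i|^2+\lambda\sum_i|(I-H)b_i|^2 .$$

Write the second sum as $\langle b,\mathcal Lb\rangle$. Then $b=(I+\lambda\mathcal L)^{-1}p$, where $p$ is the projection of $A\delta$ onto the functions of grade and level.

A trajectory is linear when its middle entry is the mean of the other two. So the kernel of $\mathcal L$ is given by the recursion $b_{[k-1]}=Qb_{[k]}$, where

$$Q=\begin{pmatrix}0&2&-1\\ \tfrac12&0&\tfrac12\\ -1&2&0\end{pmatrix}.$$

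The matrix $Q$ fixes linear trajectories and has eigenvalue $-2$ on $(2,-1,2)'$. The kernel is thus spanned by the two linear trajectories common to all levels and by $v_{[k]}=(-1/2)^k(2,-1,2)'$.

The three groups of layer $k$ have $v_i$ equal to $(-1/2)^k$ times

$$(-4,-1,2),\qquad(2,2,2),\qquad(2,-1,-4).$$

These vectors sum to zero, and their squared norms are $21$, $12$ and $21$. Set $\delta_i=0$ in layer 1, and $A\delta_i=2^kv_i/\sqrt{21}$ in each layer $k\ge2$. Then $|\delta_i|\le1$, and both $v$ and $A\delta$ are orthogonal to the common trajectories. Moreover

$$\|v\|^2=\frac{54mL}{4},\qquad\langle A\delta,v\rangle=\frac{54m\,(2^{L+1}-4)}{4\sqrt{21}} .$$

The projection $b^\infty$ of $p$ onto the kernel is therefore $(2^{L+1}-4)v/(\sqrt{21}L)$. At level $0$ in grade 3, it equals the leading term in the proposition. All students of that class are in layer 1.

It remains to bound $b-b^\infty$. For any function $x$ of grade and level, put $u_k=x_{[k-1]}-Qx_{[k]}$. Then

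$$\langle x,\mathcal Lx\rangle\ge\frac m6\sum_k4^{k-1}|u_k|^2 .$$

Subtract from $x$ the element of the kernel that agrees with it at level $L$. The remainder at level $l$ is $\sum_{k>l}Q^{k-1-l}u_k$. Since $\|Q^i\|=O(2^i)$, its length is $O\big(2^{-l}\sum_k2^k|u_k|\big)$. By the Cauchy–Schwarz inequality, the squared distance from $x$ to the kernel is $O(L^2)\langle x,\mathcal Lx\rangle$. So the nonzero eigenvalues of $\mathcal L$ are at least an absolute constant times $L^{-2}$.

Since $\|p\|\le\sqrt n$, we get $\|b-b^\infty\|=O(L^2\sqrt n/\lambda)$. Dividing by $\sqrt m$ bounds the error at one class. Finally, keep only the connected component of that class, which leaves its bias unchanged. □
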